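# Double and Triple Logarithmic Privacy Loss for Integer Coefficients in Peer-to-Peer Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Chopra hide the affine coefficients of agents' costs from a passive adversary. In their protocol, two sets of coefficients at distance $d$, with the same sum and the same corrupted entries, give views whose KL-divergence is at most $\epsilon d^2$. We determine how slowly this loss can grow when the coefficients are unbounded scalar integers, messages are finite strings, and the result is correct with probability one. Fix a known, synchronous, $(t+1)$-connected network of $n$ agents, with at most $t\ge1$ corrupted. If some vertex cut has at most $2t$ agents, the optimal loss is asymptotic to $\ln\ln d$. Otherwise it is asymptotic to $\frac12\ln\ln d$ for $n\le 2t$ and to $\ln\ln\ln d$ for $2t<n\le3t$, while for $n>3t$ it must be unbounded but can grow arbitrarily slowly. The lower bounds cover all interactive protocols in this model. The matching protocols also keep the bound $\epsilon d^2$ for any prescribed $\epsilon>0$.

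**Index Terms:** privacy; distributed optimization; lower bounds

## I. Introduction

In peer-to-peer distributed optimization, agents minimize the sum of their costs by exchanging messages with their neighbors. These messages can expose the costs. Building on function sharing [3], Gupta and Chopra [1] protect the affine coefficients with Gaussian masks that add up to zero. If the corrupted agents are not a vertex cut, the divergence between the adversary's views is at most $d^2/(4\sigma^2\underline\mu)$. Here $\sigma^2$ is the variance of the exchanged values and $\underline\mu$ is the algebraic connectivity of the honest graph. The follow-up [2] has the same bound.

In this paper, we ask how far the factor $d^2$ can be reduced when no bound on the coefficients is known. With a public bound, modular masks hide integer inputs perfectly [4]. If exact real numbers can be transmitted, the same idea handles all integers: multiply them by $\sqrt2$ and mask modulo $1$. We therefore require messages of finite length.

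Differentially private protocols such as [5] give up the exact solution, which we retain. Recent work on private summation [6], [7] concerns rates of communication and randomness. Lindell, Nissim and Orlandi [8] study hiding the length of an input in two-party computation with computational security. Our adversary has unlimited computing power.

The closest earlier work is by Chor, Geréb-Graus and Kushilevitz [9]. They proved that addition over all the integers cannot be perfectly private even against one party; see also [10] on secret sharing over countable domains. As they do, we exploit the conflict between privacy and the need to communicate large inputs. Our theorems measure the size of the resulting loss. To our knowledge, its rate of growth was not known for any network.

We borrow several standard tools: the product form of transcript probabilities, modular masks [4], transmission over disjoint paths [11], and computation with an honest majority [12], [13]. Giving a secret to the complement of each possible coalition is the idea of replicated secret sharing [14].

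### A. Summary of Our Contribution

Let $\Lambda(d)$ be the largest divergence at distance at most $d$ (Definition 2). For a fixed $(t+1)$-connected network, the optimal growth among zero-error protocols with finite messages is as follows.

| Case | Vertex cut of size $\le2t$? | Number of agents | Optimal growth $g(d)$ |
|---|---|---|---|
| (i) | yes | any | $\ln\ln d$ |
| (ii) | no | $n\le2t$ | $\frac12\ln\ln d$ |
| (iii) | no | $2t<n\le3t$ | $\ln\ln\ln d$ |
| (iv) | no | $n>3t$ | unbounded, arbitrarily slow |

The leading constants are exact (Theorems 1 and 2). The graph in case (ii) is necessarily complete. Although our adversary is passive, case (iv) is Dolev's condition for Byzantine agreement [15].

A better noise distribution alone cannot achieve these rates. Publishing coefficients under cost-independent integer masks always loses $\Omega(\ln d)$, as shown in Section IV.

## II. Notation and Preliminaries

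The network is an undirected graph $G$ on $V=\{1,\dots,n\}$, with oriented incidence matrix $\nabla$. Throughout, $1\le t\le n-2$ and $G$ has no vertex cut of size at most $t$.

We write $\|\cdot\|$ for the maximum norm, $\mathrm{dist}$ for Euclidean distance, and $e_u$ for the $u$-th unit vector. Let $\mathbb N=\{0,1,\dots\}$ and
$$\lg x=\ln(e+x).$$
A *gauge* is a concave, nondecreasing, unbounded function $\varphi:[0,\infty)\to[1,\infty)$. Examples are $\lg$ and $\lg\lg$. Every gauge is subadditive. Constants in $O(\cdot)$ may depend on the network and the gauge, but never on the inputs.

Let $D(P\|Q)$ denote KL-divergence. By data processing, every event $E$ satisfies
$$P(E)\ln\frac1{Q(E)}\le D(P\|Q)+1.\tag{1}$$

Routing along a spanning tree gives the following fact.

**Lemma 1.** Let $U$ induce a connected subgraph, and let $\delta\in\mathbb Z^n$ be supported on $U$ with sum zero. Then $\delta=\nabla f$ for an integer vector $f$ supported on the links inside $U$, with $\|f\|\le n\|\delta\|$.

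The next result is needed only in case (iv).

**Lemma 2** ([13]). Suppose at least $2t+1$ parties have pairwise private channels. Any function of their inputs on a finite domain can be computed without error in two rounds, so that the law of the view of any $t$ or fewer passive parties depends only on their inputs and the output.

Lemma 2 also applies within a $(t+1)$-connected subgraph. Pad the messages to fixed lengths, split each into $t+1$ random XOR shares, and send these along internally disjoint paths [11]. The number of rounds then depends only on the subgraph.

### A. Problem Formulation

Agent $i$ has cost $h_i(x)=h_i^{(na)}(x)+\alpha_ix$, where $x\in\mathbb R$ and $\alpha_i\in\mathbb Z$. As in [1], only the coefficients $\alpha_i$ are to be protected.

The agents know $G$ and $t$. They have independent private randomness and communicate in synchronous rounds over private links. Each message is a finite binary string.

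**Definition 1.** A *summation protocol* is one in which, for every $\alpha\in\mathbb Z^n$, all agents halt and output $s=\sum_i\alpha_i$ with probability one.

A summation protocol can serve as the first phase of optimization. The agents then run any solver on the effective costs $h_i^{(na)}(x)+(s/n)x$. This preserves convexity and the aggregate cost, and reveals nothing about $\alpha$ beyond $s$.

Conversely, if $h_i^{(na)}(x)=x^2/2$, the minimizer is $-s/n$. Any protocol in which all agents almost surely find it with error below $1/(2n)$ yields a summation protocol with the same views. So it suffices to study summation.

A *coalition* is a set $C\subset V$ with $1\le|C|\le t$, and $H=V\setminus C$ is its set of honest agents. The view $\mathsf{View}_C(\alpha)$ consists of the coalition's inputs, randomness and messages, including their round numbers. Two inputs are *$C$-equivalent* if they agree on $C$ and have the same sum. Write
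$$D_C(\alpha,\alpha')=D\big(\mathsf{View}_C(\alpha)\,\|\,\mathsf{View}_C(\alpha')\big).$$

**Definition 2.** The *privacy loss* $\Lambda(d)$ is the supremum of $D_C(\alpha,\alpha')$ over all coalitions $C$ and all $C$-equivalent inputs with $\mathrm{dist}(\alpha,\alpha')\le d$.

The affine privacy of [1], required for all coalitions, is the inequality $\Lambda(d)\le\epsilon d^2$.

## III. Private Distributed Optimization

We first bound $D_C(\beta,\beta')$ in terms of the sizes of the inputs, with little or no dependence on $\beta'$. A general transformation then turns such a bound into a bound on $\Lambda$.

A *committee* is the complement of a coalition. Every committee induces a connected subgraph, and its lowest-numbered member is its *leader*. To *tell* a committee a value is to flood it on the links inside that committee. To *publish* a value is to flood it on $G$. Flooding follows a fixed schedule. Thus $C$ observes nothing of what is told to $H$.

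A *draw* is a fresh integer $z$ with probability proportional to $(1+|z|)^{-3}$. A *geometric variable* $\gamma\in\mathbb N$ has $\Pr[\gamma\ge k]=e^{-k}$. A *tape* $\rho$ consists of a fixed number of independent draws, geometric variables and uniform choices from fixed finite sets. Each entry belongs to one agent. The *price* of a tape is
$$\ln\frac1{\Pr[\rho]}=O(1)+3\sum_z\ln(1+|z|)+\sum_\gamma\gamma .$$
Let $\zeta=1+\sum|z|+\sum\gamma$, so that $\mathbb E\zeta=O(1)$.

**Lemma 3.** Assign to every tape $\rho$ a tape $\rho'$. Let $P_\rho$ be the law of the view on input $\beta$ given $\rho$. Let $Q_{\rho'}$ be its law on input $\beta'$ given $\rho'$. Then
$$D_C(\beta,\beta')\le\mathbb E_\rho\big[\mathrm{price}(\rho')+D(P_\rho\|Q_{\rho'})\big].$$

*Proof.* The law $Q$ of the view on $\beta'$ satisfies $Q\ge\Pr[\rho']Q_{\rho'}$. Hence $D(P_\rho\|Q)$ is at most the bracket. Now use convexity of $D$ in its first argument. ∎

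We call $\rho'$ an *explanation* of $\rho$. Our explanations always keep the corrupted agents' entries and set unused honest entries to zero. The variable $\zeta$ always refers to the original tape.

Two subroutines are used repeatedly.

**Declare**$(c)$, for $c\in\mathbb N^n$. Agent $i$ chooses a *home* uniformly among the committees containing it. It tells its home $c_i$. It tells each of its other committees the absolute value of a draw. The *level* $L_S$ is the largest value told to committee $S$.

**Report**$(\chi)$, for a nondecreasing $\chi\ge0$. The leader of each $S$ samples a geometric variable $\gamma_S$. If $\gamma_S\ge\chi(L_S)$, the level is *suppressed* and the leader publishes the absolute value of a draw. Otherwise it publishes $L_S$. Given the levels, suppressions are independent and have probabilities at most $e^{-\chi(L_S)}$.

**Lemma 4.** Let $c,c'$ agree on $C$. Every tape of Declare$(c)$ has an explanation for Declare$(c')$, of price $O(\zeta+\lg\|c\|)$, in which all honest agents have home $H$ and everything told to other committees is unchanged. If Report$(\chi)$ follows, all reports can also be kept unchanged, at total price
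$$\chi(\|c'\|)+O(\zeta+\lg\|c\|).$$

*Proof.* All original declarations and reports are at most $\max\{\zeta,\|c\|\}$. Give the honest agents home $H$, and copy their old declarations for $S\ne H$ into their draws. These committees keep their levels, so we keep their entries for Report.

The new level of $H$ is at most $\|c'\|$. Set $\gamma_H=\lceil\chi(\|c'\|)\rceil$ and copy the old report of $H$ into its leader's draw. ∎

### A. From Size to Distance

Let $\Pi_0$ be a summation protocol and $\varphi$ a gauge. Put $\ell(x)=\lceil\ln\varphi(|x|)\rceil$ and fix an integer $J>\ell(1)$. The protocol $\Pi_J$ runs as follows.

1. Agent $i$ publishes $k_i=2\ell(\alpha_i)+Z_i$. The integer $Z_i$ takes the value $z$ with probability proportional to $(1+\mathrm{dist}(z,[0,J]))^{-3}$.
2. If $k_i<\ell(\alpha_i)$, agent $i$ sets $c_i=\ell(\alpha_i)$. Otherwise it sets $c_i=0$. The agents run Declare$(c)$ and Report$(\chi)$ with $\chi(L)=L$.
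3. Let $L$ be the maximum of $J$, the $k_i$ and the reports. Let $M$ be the largest integer with $\ell(M)\le L$. Each link $e$ carries an independent integer mask $b_e$ with probability proportional to $e^{-|b_e|/M}$. Agent $i$ writes
$$(\alpha+\nabla b)_i=M\beta_i+r_i,\qquad0\le r_i<M,$$
and publishes $r_i$. The agents run $\Pi_0$ on $\beta$ and output $M\sum\beta_i+\sum r_i$.

The output is correct because the entries of $\nabla b$ sum to zero.

**Lemma 5.** Suppose that, for some $K,\theta\ge0$, the protocol $\Pi_0$ satisfies
$$D_C(\beta,\beta')\le K\varphi(\|\beta\|)+\theta\varphi(\|\beta'\|)\tag{2}$$
for all coalitions $C$ and all $C$-equivalent inputs. Then $\Pi_J$ has
$$\Lambda(d)\le\theta\varphi(d)+\ell(d)+O(\lg\ell(d)),\tag{3}$$
with a constant that may depend on $K,\theta$ but not on $J$. Moreover, for each fixed $d$, $\Lambda(d)\to0$ as $J\to\infty$.

*Proof.* Take $C$-equivalent $\alpha,\alpha'$ at distance at most $d$. Write $\ell_i=\ell(\alpha_i)$, $\ell_i'=\ell(\alpha_i')$ and $\Delta=\ell(d)$. Subadditivity gives
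$$\ell_i'\le\max\{\ell_i,\Delta\}+1,\tag{4}$$
and the same holds with $\ell_i,\ell_i'$ exchanged. We apply the chain rule to the three steps, taking expectations under $\alpha$.

*Step 1.* The law of $k_i$ is shifted by at most $h=2\Delta+2$. The log-likelihood ratio is at most $3\ln(1+h)$. It is zero when $h\le Z_i\le J-h$, which fails with probability $O(h/J)$. This step therefore contributes $O(\lg\Delta)$, and its contribution tends to zero as $J\to\infty$.

*Step 2.* Given $k$, the vectors $c,c'$ in the two executions are fixed and agree on $C$. If both vanish, this step contributes nothing.

If $c_i$ or $c_i'$ is nonzero, (4) gives $2\ell_i+Z_i\le\max\{\ell_i,\Delta\}$. Consequently $Z_i\le\Delta$, and either $\ell_i\le\Delta$ or $\ell_i\le-Z_i$. So the event $B$ that $c$ or $c'$ is nonzero has probability $O((1+\Delta)/J)$, and
$$\|c\|,\|c'\|\le\Delta+1+Z^-,\qquad Z^-=\sum_i\max\{0,-Z_i\}.$$
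Since $\mathbb EZ^-=O(1/J)$, Lemmas 3 and 4 bound the contribution by
$$\Pr[B]\,(\Delta+O(\lg\Delta))+O(1/J).$$

*Step 3.* Now $M$ is fixed. Let $D_M$ be the conditional divergence. Lemma 1 gives a flow $f$ inside $H$ with $\nabla f=\alpha-\alpha'$ and $\|f\|\le nd$.

Compare masks $b$ under $\alpha$ with masks $b+f$ under $\alpha'$. The masked coefficients agree, as do the masks at $C$. The log-ratio of the mask probabilities is at most $\sum_e|f_e|/M$. Hence
$$D_M=O(d/M).\tag{5}$$

For a second bound, compare $b$ with $b+\bar f$, where $\bar f$ is $f$ reduced modulo $M$ to $[0,M)$. The log-ratio is now $O(1)$. The remainders agree, and the quotients $\beta,\beta'$ are $C$-equivalent with $\|\beta-\beta'\|\le d+n$. Also $\mathbb E|b_e|=1/\sinh(1/M)\le M$, so $\mathbb E\|\beta\|\le\|\alpha\|/M+O(1)$. By (2), subadditivity and Jensen's inequality,
$$D_M\le\theta\varphi(d)+O\big(\varphi(\|\alpha\|/M)\big).\tag{6}$$

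Let $\ell^*=\ell(\|\alpha\|)$. The last term of (6) is $O(1)$ if $L\ge\ell^*$, and is always $O(e^{\ell^*})$. Fix $i$ with $\ell_i=\ell^*$. If $L<\ell^*$, then agent $i$ declared $\ell^*$ and the level of its home was suppressed. This has probability at most $e^{-\ell^*}$. Thus $\mathbb ED_M\le\theta\varphi(d)+O(1)$.

Adding the three contributions proves (3). Finally, $L\ge J$ forces $M\to\infty$ as $J\to\infty$. With (5), all three contributions then tend to zero, uniformly in $\alpha,\alpha'$. ∎

### B. Privacy Analysis

We give three choices of $\Pi_0$. The first works on every network under consideration.

**Protocol A.** Agent $i$ starts with balance $\beta_i$. The agents make $n$ sweeps through the ordered pairs of neighbors, in a fixed order. At pair $(i,j)$, agent $i$ tosses a coin. On heads it transfers its whole balance to $j$. On tails it transfers an amount given by a draw. At the end, all balances are published and added.

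**Lemma 6.** Protocol A satisfies (2) with $\varphi=\lg$ and $\theta=0$.

*Proof.* In the execution on $\beta$, all transfers and balances have magnitude at most $W=n\|\beta\|+2\zeta$. We explain this execution on $\beta'$.

Reproduce every transfer from $H$ to $C$ by tails and a draw. By induction, the corrupted agents keep all their balances and transfers.

List $H$ as $v_1,\dots,v_h$ so that each agent but the last has a neighbor later in the list. In sweep $k<h$, let $v_k$ transfer its whole balance to such a neighbor. For now, set all other transfers inside $H$ to zero.

The honest inputs then accumulate at $v_h$, and their total is $\sum_H\beta_i'=\sum_H\beta_i$. Hence every final honest balance is $O(W)$. The differences from the original final balances sum to zero. By Lemma 1, we can correct them in the last sweep with draws of magnitude $O(W)$.

The view is unchanged, and the price is $O(\lg W)$. Lemma 3 gives the claim. ∎

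Lemmas 5 and 6 provide a summation protocol $\Pi^*$ with $\Lambda(d)=O(\lg\lg d)$. The second protocol lets committees cancel large inputs before calling $\Pi^*$. Let $\mathrm{len}(x)$ be the least $L\in\mathbb N$ with $|x|\le2^L$.

**Protocol B**, for cases (ii) and (iii).

1. Run Declare with $c_i=\mathrm{len}(\beta_i)$. In case (ii) only, also run Report with $\chi(L)=\frac12\ln(1+L)$.
2. Agent $i$ takes the absolute value of a draw as its *budget* $\mu_i$. It tells each of its committees a *hint*. This is $\beta_i\bmod2^{\mu_i}$ for its home, and a draw for each of the others. Its *guess* $g_i$ is the sum of the hints told to its home, reduced modulo $2^{\mu_i}$ to $(-2^{\mu_i-1},2^{\mu_i-1}]$.
3. Agent $i$ prepares a *contribution* $y_i^S$ for each $S\ni i$. For its home this is $\beta_i$. For any other $S$ it is $ag_i+z$, with a fresh uniform bit $a$ and a draw $z$.
4. Agent $i$ is *ready* if the levels of its non-home committees, and all reports if there are any, are at most $\mu_i$. It tells each $S\ni i$ a vote. The vote is yes exactly when $i$ is ready, $|y_i^S|\le n2^{L_S}$, and a fresh coin shows heads.
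5. Call $S$ *active* if all its votes are yes. Each active $S$ computes $R_S=\sum_{i\in S}y_i^S$. To do so, it puts uniform masks modulo $2n^22^{L_S}+1$ on its internal links, and each member tells $S$ its masked contribution.
6. Agent $i$ forms a balance by subtracting from $\beta_i$ its contributions to active committees and adding $R_S$ for each active $S$ it leads. The agents run $\Pi^*$ on the balances.

The modulus in Step 5 determines $R_S$ as an integer. The balances have the same sum as $\beta$, so the protocol is correct.

**Lemma 7.** Protocol B satisfies (2) with $\varphi=\lg\lg$. One can take $\theta=\frac12$ in case (ii) and $\theta=0$ in case (iii).

*Proof.* The tape covers Steps 1–4. We first find a function $\xi\ge\zeta$ of the execution on $\beta$, with $\mathbb E\xi=O(1)$, that has the following property.

(∗) *If $S$ is active and $L_S>\xi$, then $S$ is the home of all its members, and $\mathrm{len}(\beta_j)\le\xi$ for every $j\notin S$.*

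The first assertion holds for any $\xi\ge\zeta$, because the members are ready and their budgets are at most $\zeta$. For the second, it suffices to show that all other committees have level at most $\xi$.

In case (iii), take $\xi=\zeta$. Since $n>2t$, any other committee $S'$ meets $S$. A common member is ready and has home $S$, so $L_{S'}\le\zeta$.

In case (ii), select two committees with the largest levels, breaking ties in a fixed way. Let $L^{(2)}$ be the smaller of their levels. Put $\xi=\zeta+L^{(2)}$ if both levels are suppressed, and $\xi=\zeta$ otherwise. Given the levels, both are suppressed with probability at most $1/(1+L^{(2)})$. Hence $\mathbb E\xi=O(1)$. If any committee is active, all reports are at most $\zeta$, and so $L^{(2)}\le\xi$ in either event. At most one level then exceeds $\xi$, which proves (∗).

We now explain the execution on $\beta'$. Put
$$s_H=\sum_{i\in H}\beta_i=\sum_{i\in H}\beta_i',\qquad N=\zeta+\mathrm{len}(n\|\beta\|)+2.$$
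All original levels and reports are at most $N$.

Use Lemma 4 for Step 1. Give every honest agent budget $N$, and use draws to reproduce its old hints to committees $S\neq H$. Those hints have magnitude at most $2^\zeta$. All honest agents are now ready. Their guesses all equal $s_H$, because $|s_H|<2^{N-1}$.

Choose heads for every vote in $H$, which makes $H$ active. For $S\ne H$, choose the honest contributions as follows.

- If $S$ was inactive, use zero.
- If $S$ was active and $L_S\le\xi$, reproduce the old contributions with draws of magnitude at most $n2^\xi$.
- If $S$ was active, $L_S>\xi$ and $S\cap H\neq\emptyset$, then by (∗) the old honest contributions had sum
$$Y=s_H-\sum_{j\in H\setminus S}\beta_j,\qquad|Y|\le n2^{L_S}.$$
Let one member of $S\cap H$ contribute $Y$, as its guess plus a draw of magnitude at most $n2^\xi$. Let the others contribute zero.

These contributions pass the size test in Step 4. So the old votes can be reproduced by choosing the coins. The coalition's view of Steps 1–4 is then unchanged, as are its contributions.

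For every active $S\ne H$, the sum of the honest contributions is unchanged. The set $S\cap H$ is empty or connected, since at most $2t$ agents lie outside it. By Lemma 1, a shift of the uniform masks inside $S\cap H$ compensates for the changed contributions. Thus the view of Step 5 has the same law in both executions.

The two vectors of balances are $C$-equivalent, and both have norm $O(2^N)$. Indeed, in the explanation each honest $\beta_i'$ is cancelled by its contribution to $H$, and $R_H=s_H$. Every other contribution used, in either execution, has magnitude at most $n2^N$. So $\Pi^*$ adds divergence $O(\lg N)$.

The explanation has price $O(\xi+\lg N)$. In case (ii) there is the additional term
$$\chi(\mathrm{len}(\|\beta'\|))\le\tfrac12\lg\lg\|\beta'\|+O(1).$$
Since $\mathbb E[\xi+\lg N]=O(\lg\lg\|\beta\|)$, Lemma 3 completes the proof. ∎

In case (iv), every committee has at least $2t+1$ members and is $(t+1)$-connected. It can therefore use private channels and Lemma 2 on its own links. Any two committees share at least $t+1$ members.

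Fix a gauge $\varphi$ and a prefix-free binary code for $\mathbb Z$. Let $I_L$ be the finite set $\{x\in\mathbb Z:\varphi(|x|)\le L\}$.

**Protocol C**, for case (iv).

1. Run Declare with $c_i=\lceil\varphi(|\beta_i|)\rceil$.
2. For each $S\ni i$, agent $i$ encodes $\beta_i$ in a string whose length depends only on $L_S$. It encodes a failure symbol instead if $\beta_i\notin I_{L_S}$. For every committee $S'$, it distributes fresh XOR shares of this string among $S\cap S'$, over private channels inside $S$.
3. Each committee $S'$ applies Lemma 2. For each committee $S$ containing it, a member inputs $L_S$ and its shares for the pair $(S,S')$ if $L_S\le L_{S'}$, and a failure symbol otherwise. Let $w_{S'}$ be the codeword of $\sum\beta_i$ if these data recover every $\beta_i$, and the zero string otherwise. Pad it with zeros to a length depending only on $L_{S'}$. Each member also inputs a uniform string of that length. The common output is the XOR of $w_{S'}$ with all these strings. The leader adds this output to its own string, so the members hold XOR shares of $w_{S'}$.
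4. For $j=1,2,\dots$, all $n$ agents apply Lemma 2 to the $j$-th bits of their shares, using zero beyond the end of a share. They compute $\bigvee_{S'}w_{S'}[j]$, and stop when these bits form a codeword.

The domain in Step 3 is finite and depends only on $L_{S'}$. A committee of maximum level recovers every $\beta_i$ through the home of $i$. Hence Step 4 produces the correct codeword.

**Lemma 8.** For every gauge $\varphi$, Protocol C satisfies (2) with $\theta=0$.

*Proof.* Condition on the tape of Step 1. The coalition takes part only in committees other than $H$.

In Step 2 it holds at most $t$ of the at least $t+1$ shares of each honest string. These shares are uniform, with lengths fixed by the levels $L_S$, $S\ne H$. The common outputs it receives in Step 3 are independent and uniform, because every committee has an honest member. The outputs and duration of Step 4 depend only on the sum.

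Given all inputs to a call of Lemma 2, the coalition's view of that call can be sampled from its own inputs and the output. Later steps use only the inputs and outputs of the call. So the law of the entire view is determined by $\beta_C$, the sum, the coalition's tape, and the declarations to committees other than $H$.

The explanation in Lemma 4 preserves all of these. Lemma 3 gives $D_C(\beta,\beta')=O(\lg\varphi(\|\beta\|))$. ∎

We can now state the privacy guarantee.

**Theorem 1.** In cases (i)–(iii), for every $\epsilon>0$ there is a summation protocol with
$$\Lambda(d)\le\epsilon d^2\ \text{ for all }d,\qquad\limsup_{d\to\infty}\frac{\Lambda(d)}{g(d)}\le1.$$
In case (iv), for every nondecreasing unbounded $\omega:[1,\infty)\to(0,\infty)$ there is a summation protocol with $\Lambda(d)\le\omega(d)$ for all $d\ge1$.

*Proof.* Apply Lemma 5 to Protocol A in case (i), and to Protocol B in cases (ii) and (iii). The right side of (3) is $(1+o(1))g(d)$ and does not depend on $J$. Choose $d_0\ge1$ beyond which it is at most $\epsilon d^2$. Then choose $J$ so that $\Lambda(d_0)\le\epsilon$. This suffices because $\Lambda$ is nondecreasing and vanishes below $1$.

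In case (iv), choose $0=x_0<1\le x_1<x_2<\cdots$ with increasing gaps and $\omega(x_k)\ge k$ for $k\geq1$. Linear interpolation of $\varphi(x_k)=k+1$ gives a gauge with $\varphi\le\omega+2$ on $[1,\infty)$. Lemmas 5 and 8 give a bound $o(\omega(d))$ that does not depend on $J$. Choose $d_0$ as before, and then $J$ with $\Lambda(d_0)\le\omega(1)$. ∎

## IV. Limits on Privacy

Fix any summation protocol. For disjoint $A,B\subset V$, let $T(A,B)$ be the transcript on the links between them, and let $T(A)=T(A,V\setminus A)$. Transcripts range over a countable set. Write $\Pr_\alpha$ for probability on input $\alpha$.

**Lemma 9.** Let $A$ be a nonempty proper subset of $V$.

(a) There is a function $\psi_A$ such that $\psi_A(T(A))=\sum_{i\in A}\alpha_i$ almost surely, for every input $\alpha$ with sum zero.

(b) Suppose $A$ and $V\setminus A$ are coalitions, and $\alpha,\alpha'$ both have sum zero on each of them. Then the divergence between the two laws of $T(A)$ is at most $2\Lambda(\mathrm{dist}(\alpha,\alpha'))$.

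*Proof.* Let $a,b$ be the inputs on $A$ and its complement. The two sides have independent randomness, so
$$\Pr_{a,b}[T(A)=\tau\text{ and all agents output }0]=F(a,\tau)F'(b,\tau).$$
Here $F(a,\tau)$ is the probability that the agents of $A$, given the incoming messages of $\tau$, send its outgoing messages and halt with output $0$. The factor $F'$ is defined likewise.

Suppose $\tau$ has positive probability under two zero-sum inputs $(a,b)$ and $(a',b')$. Then the agents output $0$ with positive probability on $(a,b')$. That input must have sum zero, so $a$ and $a'$ have equal sums. This proves (a).

For (b), all four combinations have sum zero. Their transcript laws therefore satisfy $P_{ab}P_{a'b'}=P_{ab'}P_{a'b}$ pointwise. If the claimed bound is finite, taking logarithms gives
$$D(P_{ab}\|P_{a'b'})=D(P_{ab}\|P_{ab'})+D(P_{ab}\|P_{a'b}).$$
Both coalitions see $T(A)$, so each term is at most $\Lambda(\mathrm{dist}(\alpha,\alpha'))$. ∎

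**Theorem 2.** Every summation protocol has $\Lambda(d)\to\infty$. In cases (i)–(iii), it satisfies
$$\liminf_{d\to\infty}\frac{\Lambda(d)}{g(d)}\ge1.$$

*Proof.* We may assume that $\Lambda$ is finite everywhere. Put $\lambda=\Lambda(d)+1$ and $R=\lfloor d/2\rfloor$.

In each of cases (i)–(iii), we construct inputs $\alpha^1,\dots,\alpha^R$ and a list $X$ of at most $k$ integers computed from the transcript. They will have two properties:

- $\Pr_{\alpha^x}[x\in X]\ge q$ for every $x$.
- The divergence from the law of $X$ under $\alpha^x$ to its law under $0$ is at most $2\Lambda(d)$.

Some $x\le R$ has $\Pr_0[x\in X]\le k/R$. Then (1) yields
$$q\ln(R/k)\le2\lambda.\tag{7}$$

Fix $p\in(0,1)$. Below, $E$ is a finite set of values of a specified partial transcript, with probability at least $p$ on input $0$. Its size $k$ does not depend on $d$.

*Case (i).* Split the cut into coalitions $C_1,C_2$. Let $A$ be a component of the remaining graph. Choose $u\in A$ and $v$ in another component, and set $\alpha^x=x(e_u-e_v)$.

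Take $E$ for $T(A,C_1)$. The inputs $0$ and $\alpha^x$ are $C_1$-equivalent, so (1) gives $\Pr_{\alpha^x}[E]\ge q=e^{-\lambda/p}$. On this event, $x$ belongs to
$$X=\{\psi_A(\tau,T(A,C_2)):\tau\in E\}.$$
The coalition $C_2$ can compute $X$, and $\alpha^x$ is also $C_2$-equivalent to $0$. By (7),
$$\lambda/p+\ln(2\lambda)\ge\ln\ln(R/k).$$

*Case (ii).* Here $n\ge4$. Partition $V$ into nonempty sets $V_1,\dots,V_4$ by assigning agents cyclically in the order $V_1,V_4,V_2,V_3$. Then $A=V_1\cup V_2$, $B=V_1\cup V_3$ and their complements have size at most $\lceil n/2\rceil\le t$.

Let $\alpha^x$ place $x,-x,-x,x$ on fixed representatives of $V_1,V_2,V_3,V_4$, and zero elsewhere. Take $E$ for $T(A)$. Lemma 9(b) and (1) give $\Pr_{\alpha^x}[E]\ge q=e^{-2\lambda/p}$.

The transcript $T(V_1)$ consists of $T(V_1,V_2)$ and a part of $T(A)$. Form $X$ by evaluating $\psi_{V_1}$ with each element of $E$ in place of $T(A)$. This list contains $x$ on the event $E$, and it is a function of $T(B)$. Lemma 9(b), now applied to $B$, gives the second property. By (7),
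$$2\lambda/p+\ln(2\lambda)\ge\ln\ln(R/k).$$

*Case (iii).* Partition $V$ into coalitions $C_1,C_2,C_3$, with representatives $u,v,w$. Take $E$ for $T(C_1,C_3)$.

The input $x(e_u-e_v)$ is $C_3$-equivalent to $0$. So it gives $E$ probability at least $e^{-\lambda/p}$. The input $\alpha^x=x(e_u-e_w)$ is $C_1$-equivalent to $x(e_u-e_v)$. A second use of (1) gives
$$\Pr_{\alpha^x}[E]\ge q=\exp(-\lambda e^{\lambda/p}).$$
The coalition $C_2$ can compute $X=\{\psi_{C_1}(T(C_1,C_2),\tau):\tau\in E\}$, and $\alpha^x$ is $C_2$-equivalent to $0$. By (7),
$$\lambda e^{\lambda/p}+\ln(2\lambda)\ge\ln\ln(R/k).$$

In all three cases, $\liminf\Lambda(d)/g(d)\ge p$. Let $p\to1$.

*Unboundedness.* Suppose $\Lambda+1$ is bounded by a constant $\lambda_0$. Fix a link $\{u,v\}$ and a third agent $w$. Any zero-sum $\alpha$ is $\{u\}$-equivalent to $\alpha_u(e_u-e_w)$, which is $\{v\}$-equivalent to $0$.

Put $\delta=n^{-2}$. By two uses of (1), a set of transcripts of this link with probability at least $\delta$ under $\alpha$ has probability at least $\exp(-\lambda_0e^{\lambda_0/\delta})$ under $0$. Choose a finite set of transcripts whose complement has smaller probability than this under $0$. That complement has probability below $\delta$ under every zero-sum input.

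A union bound over the links gives one finite set of full transcripts that has positive probability under every zero-sum input. By Lemma 9(a), $\alpha_1$ could then take only finitely many values, a contradiction. ∎

Inequality (7) also gives the claim about cost-independent masks. Suppose $\widetilde\alpha_u=\alpha_u+a_u$ is published, where the integer $a_u$ has a law independent of $\alpha$. Choose a value $a$ with $q=\Pr[a_u=a]>0$. For $\alpha^x=x(e_u-e_v)$, a third agent can compute the list $\{\widetilde\alpha_u-a\}$. Hence $\Lambda(d)=\Omega(\ln d)$.

## V. Illustration

All four cases occur with at most four agents.

| Network | $t$ | Optimal growth |
|---|---|---|
| Cycle on four agents | 1 | $\ln\ln d$ |
| Complete graph on four agents | 2 | $\frac12\ln\ln d$ |
| Triangle, the example of [1] | 1 | $\ln\ln\ln d$ |
| Complete graph on four agents | 1 | unbounded, arbitrarily slow |

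In the second and third rows, the worst honest graph is a single edge. The bound of [1] is the same for both, although their optimal rates differ.

To see how Protocol B works on the triangle, let $C=\{3\}$ and $\beta=(0,x,-x)$ with $x$ large. With probability bounded below, only the committee $\{2,3\}$ is active and it cancels both inputs. Agent 3 sees its value matched exactly by agent 2.

Now consider $\beta'=(w,x-w,-x)$ with $w$ much larger than $x$. Agents 1 and 2 can choose home $\{1,2\}$ and equal budgets slightly above $\log_2x$. Their hints give them the guess $x$. Agent 2 contributes this guess to $\{2,3\}$, while $\{1,2\}$ cancels $w$. Agent 3 sees the same match, and the balances become $(x,-x,0)$.

These choices have probability at least $(\ln x)^{-O(1)}$, whatever the value of $w$. Their price is therefore $O(\ln\ln x)$, and Lemma 5 supplies the third logarithm.

## VI. Concluding Remarks

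For scalar integer coefficients, finite messages and zero error, we have determined the optimal growth of the privacy loss of [1] on every fixed $(t+1)$-connected network. It depends only on whether there is a vertex cut of size at most $2t$, and on how $n$ compares with $2t$ and $3t$. For coefficients in $\mathbb Z^m$ with fixed $m$, running the protocols coordinatewise gives the same orders of growth.

The results are asymptotic in $d$, and we make no claim of efficiency. The protocols use all committees and may send very long messages. The iterated logarithms also depend on the use of KL-divergence. If the loss is the worst-case log-likelihood ratio, each comparison changes a probability by a factor of at most $e^{\Lambda(d)}$. The chains of comparisons in cases (i) and (iii) then give $\Lambda(d)=\Omega(\ln d)$ on every network outside case (iv). The trade-off between the KL loss and expected communication remains open.
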